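\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Max}{\ensuremath{\mathrm{Max}}}
\newcommand{\Min}{\ensuremath{\mathrm{Min}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lead}{lt}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\fin}{in}
\DeclareMathOperator{\fout}{out}

\title{Limits of Perturbed Finite Stochastic Games Are\\ Priority Games of Transfinite Length}
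\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite stochastic games with observed states whose transition and
stopping probabilities depend semialgebraically on a small parameter.
We show that their limits are games of transfinite length, in which rare
transitions are taken at limit ordinals according to a priority mean of the
past play. Values converge. The leading terms of memoryless optimal strategies
and equilibria withstand all deviations in the limit game, up to an error that
vanishes when the means are taken over long enough windows.
If moves are simultaneous or the game is not zero-sum, the players may need
infinitesimal probabilities. In zero-sum games with perfect information they do
not: Blackwell optimal strategies are optimal in the limit game, which for
rational data and integer priorities can be solved in polynomial time.
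Priority mean-payoff games are the case where only stopping is rare.
\end{abstract}

\section{Introduction}

The value of a finite stochastic game converges when the discount factor tends
to $1$ \cite{BK76}. One would like to have more than a limit of numbers, namely
a \emph{limit game}, whose outcome is computed from the play and which inherits
the optimal strategies of the discounted games. Blackwell \cite{Bla62} showed
that for Markov decision processes the mean-payoff game fills this role.
De Alfaro, Henzinger and Majumdar \cite{AHM03} found that parity conditions
appear when several discount factors tend to $1$ in turn.
Gimbert and Zielonka \cite{GZ10} joined the two results for games with perfect
information. If the play stops in state $s$ with probability about
$w(s)\eps^{\pi(s)}$, then the limit is the \emph{priority mean-payoff game}
with weights $w$ and priorities $\pi$, and strategies that are optimal for all
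small $\eps$ are optimal in it.

Gimbert and Zielonka also ask what becomes of values and optimal strategies
when the transition probabilities are slightly perturbed. Discounting is a very
special perturbation, since its rare transitions end the play. Any other rare
transition fires after a long wait, and then the play goes on. It may return to
where it was, many times over, until a still rarer transition takes it
elsewhere. Which transition prevails at which time scale depends on what the
players did at all the faster scales. No payoff on the plays of the unperturbed
arena can describe this, because those plays never take a rare transition.

A second obstacle appears without perfect information. The discounted values
still converge to the mean-payoff value \cite{MN81}, but the strategies are
lost, as the Big Match shows \cite{BF68}. In non-zero-sum games even the
equilibrium payoffs are lost \cite{Sor86}.

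A good deal is known when only memoryless strategies are compared. A perturbed
Markov chain is described by the hierarchy of cycles of Freidlin and Wentzell
\cite{FW84}, and its limit depends only on the leading terms of the transition
probabilities. Arguments of this kind were applied to games by Solan
\cite{Sol03}, Oliu-Barton \cite{OB14}, and Frederiksen and Miltersen
\cite{FM13}. The limit control problem of Abbad and Filar \cite{AF92} assigns
to each memoryless strategy the limit of its perturbed payoffs. Explicit limit
models are known for decision processes with two time scales
\cite{DQ81,BiF91}, for absorbing games \cite{Lar10} and for quitting games
\cite{AKRS24}. Games of ordinal length \cite{CH08} and games with two levels of
discounting \cite{CM10} have been studied as models in their own right.

In this paper we construct a limit game for every finite stopping game with
observed states and every semialgebraic perturbation, with any number of
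players and of time scales. The players first play the unperturbed game for
$\omega$ steps. A rare transition is then drawn according to a priority mean of
what they did, and the play resumes. The same happens at $\omega\cdot2$, at
$\omega^2$, and so on. With $n$ states the play is over by $\omega^n$. The
rules use only weights, priorities and the moves actually made. We prove that
the leading terms of memoryless equilibria of the perturbed games form an
equilibrium of this \emph{transfinite priority game}, against deviations with
arbitrary memory (Theorem~\ref{th:main}). The difficulty lies in such
deviations, whose frequencies may vanish or fail to converge at every scale.

The result has three consequences.

First, it answers the question about perturbations. A memoryless strategy is
asymptotically optimal under a semialgebraic perturbation exactly when it is
optimal in the limit game. Every limit of values, along any sequence of
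perturbations, is the value of some limit game.

Second, the link between discounted and limit strategies no longer requires
perfect information or a zero sum. For instance, the Big Match has a memoryless
optimal strategy in its limit game.

Third, for zero-sum games with perfect information and rational data, the limit
value and asymptotically optimal strategies can be computed in polynomial time,
even if the priorities are integers written in binary. Here we rely on a recent
search algorithm of Asadi, Chatterjee, Ibsen-Jensen and Totzke \cite{ACIT26}.

Two features of the model should be kept in mind. Means are taken over finite
windows, so optimality is meant as for uniform values: the same strategy is
optimal up to any given error once the windows are long enough. Also, outside
the zero-sum perfect information case the players use infinitesimal
probabilities. We therefore make no claim about equilibria of ordinary
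undiscounted games.

Section~\ref{sec:games} recalls stopping games, and
Section~\ref{sec:blackwell} introduces perturbations. The transfinite games are
defined in Section~\ref{sec:transfinite}. Section~\ref{sec:main} contains the
main theorem and its proof. Section~\ref{sec:stable} characterizes and computes
stable strategies, and Section~\ref{sec:examples} gives examples.

\section{Stopping games}
\label{sec:games}

\paragraph{Notation.}
We write $\one_U$ for the indicator of a set $U$, and $p(U)$ for
$\sum_{y\in U}p(y)$. The positive and negative parts of a number $z$ are $z^+$
and $z^-$.

\subsection{Arenas and payoffs}

An arena has a finite set $I$ of players and a finite set of states
$Q=S\cup T$, where $T$ is the set of \emph{terminal} states and
$S=Q\setminus T$ is not empty. In a state $s\in S$ each player $i$ has a finite
non-empty set $A^i(s)$ of actions. The players observe the state and choose
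simultaneously. If they choose the profile $a$, the next state is drawn from a
distribution $\delta(s,a)$ on $Q$. We require the arena to be \emph{stopping}:
\begin{equation}
\delta(s,a)(T)>0\qquad\text{for all $s$ and $a$.}
\label{eq:stopping}
\end{equation}
The play ends when it reaches a state $y\in T$, and player $i$ then receives
$r^i(y)\in[0,1]$.

A game is \emph{zero-sum} if $I=\{\Max,\Min\}$ and $r^{\Min}=1-r^{\Max}$. It
has \emph{perfect information} if in each state at most one player has more
than one action.

Discounted games with state-dependent discount factors $\lambda(s)$ and rewards
$r(s)$ are stopping games. From $s$ the play goes with probability
$1-\lambda(s)$ to a terminal state $s^\star$ with reward $r(s)$, and otherwise
it follows the original transitions.

\subsection{Memoryless equilibria}

A memoryless profile $x$ gives a distribution $x^i(s)$ on $A^i(s)$ for every
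$i$ and $s$. We extend $\delta$ multilinearly, and write $(x^{-i},a)$ for the
profile in which player $i$ plays $a$ instead. A \emph{solution} is a
memoryless profile $x$ together with vectors $v^i\in[0,1]^Q$ such that
$v^i=r^i$ on $T$ and
\begin{equation}
v^i(s)=\sum_{y}\delta(s,x)(y)\,v^i(y)\ \geq\ \sum_y\delta(s,(x^{-i},a))(y)\,v^i(y)
\label{eq:solution}
\end{equation}
for all $i\in I$, $s\in S$ and $a\in A^i(s)$. Equivalently, $x$ is a Nash
equilibrium from every initial state and $v$ gives its payoffs. In a zero-sum
game $v^{\Max}=1-v^{\Min}$ is the value $\val$, and $x$ is a pair of optimal
strategies.

\begin{theorem}[Shapley \cite{Sha53}, Fink \cite{Fin64}]
\label{th:fink}
Every stopping game has a solution.\footnote{Fink uses a constant discount
factor. To reduce to that case, make the terminal states absorbing and split
off from every $\delta(s,a)$ the same small probability of stopping.}
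If the game is zero-sum with perfect information, then $x$ can be chosen
deterministic.
\end{theorem}

\section{Perturbations and Blackwell optimality}
\label{sec:blackwell}

Let $\KK$ be the field of germs at $0^+$ of real semialgebraic functions of a
variable $\eps$. It contains the rational functions. It is ordered by comparing
functions for small $\eps$, and it is real closed. Every positive $f\in\KK$ is
asymptotic to a unique monomial $w\eps^\pi$ with $w>0$ and $\pi\in\QQ$
\cite{BCR98}. This monomial is the \emph{leading term} $\lead f$, and we put
$\lead 0=0$. We call $f\in\KK$ \emph{finite} if it has a finite limit as
$\eps\downarrow0$, and we denote this limit by $\st f$. Both operations are
applied to vectors and matrices entrywise.

A \emph{perturbed game} is a stopping game whose transition probabilities
belong to $\KK$. The rewards remain real. It is thus a family of ordinary
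stopping games, one for each small $\eps$. The unperturbed transitions
$\st\delta$ need not satisfy \eqref{eq:stopping}, and their supports may be
smaller than those of $\delta$. The rational discount parametrizations of
\cite{GZ10} are the case where only the transitions $s\to s^\star$ disappear
in the limit.

A solution of \eqref{eq:solution} with entries in $\KK$ will be called a
\emph{Blackwell solution}. It gives a solution of the ordinary game for every
small $\eps$. The next lemma goes back to Bewley and Kohlberg \cite{BK76}.

\begin{lemma}
\label{lem:bk}
Every perturbed game has a Blackwell solution $(x,v)$. If the game is zero-sum
with perfect information, then $x$ can be chosen deterministic.
\end{lemma}

\begin{proof}
For fixed sets of states and actions, both claims of Theorem~\ref{th:fink} are
first-order sentences about ordered fields. They hold in $\RR$, hence by
Tarski's theorem in the real closed field $\KK$.
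\end{proof}

In the zero-sum case a deterministic $x$ is the same thing as a pair of
\emph{Blackwell optimal} strategies, that is, deterministic memoryless
strategies that are optimal for all small $\eps$.

\section{Transfinite priority games}
\label{sec:transfinite}

\subsection{Weighted priorities}

Let $\MM$ consist of $0$ and of the monomials $w\eps^\pi$ with \emph{weight}
$w>0$ and \emph{priority} $\pi\in\QQ$. Monomials are multiplied, divided and
compared as in $\KK$. They are added by the rule
\[
w\eps^\pi\oplus w'\eps^{\pi'}=
\begin{cases}
(w+w')\eps^\pi&\text{if }\pi=\pi',\\
w\eps^\pi&\text{if }\pi<\pi',\\
w'\eps^{\pi'}&\text{if }\pi>\pi',
\end{cases}
\]
with $0$ as the neutral element. Here $\eps$ is merely a symbol. For
$f,g\geq0$ in $\KK$ we have
\begin{equation}
\lead(f+g)=\lead f\oplus\lead g,\qquad \lead(fg)=\lead f\cdot\lead g,\qquad
f\leq g\ \Rightarrow\ \lead f\leq\lead g .
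\label{eq:lead}
\end{equation}

A \emph{formal distribution} on a finite set is a map $p$ from this set to
$\MM$ with $\bigoplus_y p(y)=1$. Then $\st p$ is an ordinary distribution,
carried by the elements of priority $0$. Every formal distribution $p$ is the
leading term of a distribution with entries in $\KK$, namely of $p/\sum_yp(y)$.

A \emph{priority arena} is defined like an arena, except that every
$\delta(s,a)$ is a formal distribution on $Q$ with a non-zero entry in $T$.

\subsection{Plays}

A play is built from \emph{episodes}. Each episode ends with a random draw of
its final state. It also leaves a \emph{record}, a matrix
$m:S\times Q\to\MM$. One should read $m(s,y)$ as the number of transitions from
$s$ to $y$ that were to be expected during the episode. The whole play stops as
soon as a terminal state is drawn.

\paragraph{Rank $0$.}
An episode of rank $0$ is a single \emph{move}. In the current state $s$ each
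player $i$ chooses a formal distribution $x^i$ on $A^i(s)$. An ordinary action
is a special case of such a choice. The choices define the formal distribution
\begin{equation}
p(y)=\bigoplus_{a}\ \delta(s,a)(y)\prod_{i\in I}x^i(a^i).
\label{eq:move}
\end{equation}
The final state is drawn from $\st p$. The record has $p$ as its row $s$ and is
zero elsewhere. Thus a rare transition is recorded but not taken.

\paragraph{Rank $j+1$.}
Episodes $B_0,B_1,B_2,\ldots$ of rank $j$ are played, each starting in the
final state of the previous one. We call them the \emph{parts} of the episode.
Suppose that the play does not stop in any of them, and let $m_0,m_1,\ldots$ be
their records. Let $C$ be the set of states in which infinitely many parts make
a move.

A \emph{window} is an interval $[k,l]$ such that the parts $B_k,B_{k+1},\ldots$
make all their moves in $C$, and the parts $B_k,\ldots,B_l$ together make a
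move in every state of $C$. A \emph{referee} chooses a window. Put
\begin{equation}
M=m_k\oplus\cdots\oplus m_l,\qquad
X(y)=\bigoplus_{s\in C}M(s,y)\quad(y\notin C),\qquad
X=\bigoplus_{y\notin C}X(y).
\label{eq:exit}
\end{equation}
The final state is $y\notin C$ with probability $\st(X(y)/X)$. The record of
the episode is
\begin{equation}
m_0\oplus\cdots\oplus m_l\oplus M/X .
\label{eq:record}
\end{equation}

In words, among the transitions leaving $C$ only those whose recorded priority
is smallest compete, and one of them is drawn in proportion to its accumulated
weight. The term $M/X$ accounts for the $1/X$ repetitions of the window that it
would take to leave $C$. Through this term the other transitions are passed on,
with shifted priorities, to the next rank.

By induction, the non-zero rows of a record are exactly the states in which the
episode makes a move, and each of these rows has a non-zero entry in $T$. Hence
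$X\neq0$ and the definition makes sense.

\begin{lemma}
\label{lem:length}
If an episode of rank $j\geq1$ reaches its final draw, then $|C|\geq j$.
\end{lemma}

\begin{proof}
This is clear for $j=1$. In an episode of rank $j+1$ with window $[k,l]$, the
set $C'$ belonging to the part $B_k$ is contained in $C$ and has at least $j$
elements. The final state of $B_k$ lies outside $C'$. It lies in $C$ because
$B_{k+1}$ makes its first move there.
\end{proof}

The \emph{transfinite priority game} consists of one episode of rank $|S|$. By
Lemma~\ref{lem:length} it always reaches a terminal state, at the latest at the
ordinal $\omega^{|S|}$. The players receive the rewards of this state.

\subsection{Strategies and optimality}

A \emph{history} lists the states, the choices of the players and the windows
that precede a given point of the play. It is a sequence indexed by a countable
ordinal. A strategy is a Borel map that gives the player's next choice as a
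function of the history and of a private random variable. A referee is a map of
the same kind that chooses windows.

An episode of rank $j$ is addressed by a sequence of $|S|-j$ integers, so there
are countably many episodes. Each of them uses for its final draw a separate
uniform random variable, independent of all the others and of the private ones.
Given an initial state $s$, a strategy profile $\sigma$ and a referee $R$,
transfinite recursion defines the play as a measurable function of these
variables. We write $\EE_s^{\sigma,R}$ for the expectation.

The normalized sums in \eqref{eq:exit} need not converge as $l$ grows, just as
the means in a mean-payoff game need not converge. We therefore ask for
guarantees that hold for all long enough windows. A \emph{threshold} is a Borel
map $N$ that assigns an integer $N(H,k)$ to each integer $k$ and each history
$H$ ending just before the choice of a window. A referee \emph{respects} $N$ if
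the window $[k,l]$ chosen after $H$ always satisfies $l\geq N(H,k)$.

\begin{definition}
A profile $\sigma$ is an \emph{equilibrium with payoffs} $z^i\in\RR^S$ if for
every $\eta>0$ there is a threshold $N$ such that
\[
\EE_s^{\sigma,R}[r^i]\geq z^i(s)-\eta
\qquad\text{and}\qquad
\EE_s^{(\sigma^{-i},\tau),R}[r^i]\leq z^i(s)+\eta
\]
for all states $s$, players $i$, strategies $\tau$ of player $i$, and referees
$R$ respecting $N$.

In a zero-sum game, a strategy of \Max\ \emph{guarantees} $z\in\RR^S$ if for
every $\eta>0$ there is a threshold $N$ such that the expectation of $r^{\Max}$
from each $s$ is at least $z(s)-\eta$, against every strategy of \Min\ and
every referee respecting $N$. For \Min\ we require at most $z(s)+\eta$. If both
players have strategies guaranteeing $z$, then $z$ is the \emph{value} and
these strategies are \emph{optimal}.
\end{definition}

The maximum of two thresholds is a threshold, so there is at most one value.

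\subsection{Priority mean-payoff games as a special case}
\label{sec:special}

Take a game with perfect information whose transitions inside $S$ have priority
$0$, and in which $s\to s^\star$ has weight $w(s)$ and priority $\pi(s)>0$. Let
the players use ordinary strategies. The first $\omega$ moves form an ordinary
play $s_0a_0s_1a_1\ldots$. Choose $k$ so large that every pair $(s_n,a_n)$ with
$n\geq k$ occurs infinitely often. Almost surely no such pair has a transition
to $S\setminus C$. The game then ends at $\omega$, and given the play and the
window its expected reward is
\[
\frac{\sum_{n=k}^l\one_{\{\pi(s_n)=\pi^*\}}\,w(s_n)\,r(s_n)}
     {\sum_{n=k}^l\one_{\{\pi(s_n)=\pi^*\}}\,w(s_n)},
\qquad\text{where }\pi^*=\min_{s\in C}\pi(s).
\]
The upper limit of this ratio as $l\to\infty$ is the priority mean-payoff of
\cite{GZ10}. Whatever the threshold, a referee can choose $l$ so as to come
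arbitrarily close to the upper limit, or to the lower limit. Consequently
ordinary strategies that are optimal in the transfinite game are optimal in the
priority mean-payoff game, and the values agree.

\section{From perturbed games to transfinite priority games}
\label{sec:main}

\subsection{The limit theorem}

Replacing the transitions $\delta$ of a perturbed game by $\lead\delta$ gives a
priority arena. The transfinite priority game on this arena, with the same
rewards, is the \emph{limit game} of the perturbed game.

\begin{theorem}
\label{th:main}
Let $(x,v)$ be a Blackwell solution of a perturbed game, and let $\Gamma$ be
the limit game.
\begin{enumerate}[(a)]
\item
The memoryless profile $\lead x$ is an equilibrium of $\Gamma$ with payoffs
$\st v^i$.
\item
If the game is zero-sum, then $\Gamma$ has the value
$\lim_{\eps\downarrow0}\val(\eps)$, and both strategies in $\lead x$ are
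optimal. In particular, with perfect information, Blackwell optimal strategies
of the perturbed game are optimal in $\Gamma$.
\end{enumerate}
\end{theorem}

Every priority arena comes from a perturbed arena by normalizing its formal
distributions. By Lemma~\ref{lem:bk}, all transfinite priority games therefore
have memoryless equilibria. The zero-sum ones with perfect information have
deterministic memoryless optimal strategies. In view of
Section~\ref{sec:special}, the theorem contains both the memoryless determinacy
of priority mean-payoff games and the limit theorem of \cite{GZ10}. Our proof
uses neither.

We would like to show that $\st v^i$ does not drift in favour of a deviating
player. For single moves this is immediate from \eqref{eq:solution}. At a limit
ordinal it is not, because the draw is made from a record that the deviating
player has shaped. Summing \eqref{eq:solution} over the window gives an
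inequality in which the transitions inside $C$ may outweigh the exits by an
infinite factor. Lemma~\ref{lem:balance} shows that these inner transitions
nearly cancel across every cut of $C$. Lemma~\ref{lem:tilt} bends $v^i$ so that
near cancellation is enough.

Fix a real number $\rho>1$ for the rest of this section.

\subsection{Long windows are balanced}

For $U\subseteq Q$ and a matrix $m:S\times Q\to\MM$ let
\[
\fin_U(m)=\bigoplus_{s\notin U,\ y\in U}m(s,y),\qquad
\fout_U(m)=\bigoplus_{s\in U,\ y\notin U}m(s,y).
\]
We say that $m$ is \emph{balanced at $U$} if
$\fin_U(m)\leq\rho\,\fout_U(m)$. We say that $U$ \emph{splits} a set of states
if this set meets both $U$ and $Q\setminus U$.

For an episode $B$ we write $s_B$, $y_B$ and $m_B$ for its initial state, final
state and record. The set of states it visits, including $y_B$, is $V_B$. The
$\sigma$-field $\FF_B$ is generated by the private random variables and by the
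draws that precede $B$.

\begin{lemma}
\label{lem:balance}
There is a threshold $N_\rho$ with the following property. For all strategies
and every referee respecting $N_\rho$, almost surely, in every episode of
positive rank that reaches its final draw, the matrix $M$ of \eqref{eq:exit} is
balanced at every set that splits $C$.
\end{lemma}

\begin{proof}
A play enters a set as often as it leaves it, up to one crossing. We compare
real crossings with recorded ones through an exponential supermartingale, as in
Freedman's inequalities \cite{Fre73}, and carry the comparison through the
limit ordinals. The notation below refers to a set $U\subseteq Q$, which we
omit from the subscripts.

\emph{The excess of a record.}
If $\fin(m)$ and $\fout(m)$ are both finite, let
$f(m)=\st\fin(m)-\rho\st\fout(m)$. Otherwise let $f(m)=-\infty$ if $m$ is
balanced and $f(m)=+\infty$ if it is not. We shall use two properties.
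\begin{enumerate}[(F1)]
\item If $f(m)<+\infty$ and $f(m')<+\infty$, then $f(m\oplus m')=f(m)+f(m')$.
\item If $f(m)<0$, then $m$ is balanced and $f(m/X)\leq0$ for all non-zero
$X\in\MM$.
\end{enumerate}
Property (F2) is immediate, and so is (F1) when both terms are real. Suppose
that $f(m)=-\infty$. Then $\fout(m)$ is not finite. By \eqref{eq:lead},
$m\oplus m'$ is balanced if $m'$ is balanced. It is also balanced if $\fin(m')$
and $\fout(m')$ are finite. This proves (F1).

\emph{A single draw.}
Put $b=(1+\rho)/2$ and $c=(\rho-1)/4$, so that $1<b-c$ and $b+c<\rho$. Choose
$\theta>0$ so small that
\[
e^{\theta(b+c)}-1\leq\theta\rho
\qquad\text{and}\qquad
1-e^{-\theta(b-c)}\geq\theta .
\]
Consider a draw made from one side of $U$. Let $\xi$ be the indicator that it
lands on the other side, and let $q$ be the probability of this event. Define
\[
J=\begin{cases}
\exp\theta\big(-\rho q+(b+c)\xi\big)&\text{if the draw is made from $U$,}\\
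\exp\theta\big(q-(b-c)\xi\big)&\text{if it is made from $Q\setminus U$.}
\end{cases}
\]
Since $\EE\,e^{t\xi}\leq\exp(q(e^t-1))$ for all real $t$, the expectation of
$J$, given everything before the draw, is at most $1$.

\emph{The invariant.}
Let $\chi_B=1$ if $U$ splits $V_B$, and $\chi_B=0$ otherwise. Put
\[
Z_B=\exp\theta\Big(f(m_B)+b\big(\one_U(s_B)-\one_U(y_B)\big)+c\,\chi_B\Big),
\]
with $Z_B=0$ if the play stops before the final draw of $B$. Fix numbers
$\kappa_B>0$, one for each of the countably many episodes, with a finite sum.
Let $\bar\kappa_B$ be the sum of these numbers over $B$ and all the episodes
nested in it. We shall choose the threshold so that, for all $U$ and $B$,
\begin{equation}
\EE[Z_B\mid\FF_B]\leq\exp\bar\kappa_B .
\label{eq:invariant}
\end{equation}

\emph{The threshold.}
Suppose that all the parts $B_0,B_1,\ldots$ of $B$ have been played. Write
$M_{k,l}=m_k\oplus\cdots\oplus m_l$ and $P_{k,l}=Z_{B_k}\cdots Z_{B_l}$. Let
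$N_\rho(H,k)$ be the least $N\geq k$ such that, for all $l\geq N$ and all $U$,
\begin{enumerate}[(i)]
\item if $U$ splits $C$, then $f(M_{k,l})<0$ and
$\exp\theta\big(f(M_{0,l})+b+c\big)\leq\kappa_B$;
\item $P_{0,l}\leq\liminf_{n}P_{0,n}+\kappa_B$.
\end{enumerate}
If some $Z_{B_n}$ is infinite, or if there is no such $N$, put $N_\rho(H,k)=0$.
This is a Borel function of the history. It does not depend on the strategies.

\emph{The induction.}
We prove \eqref{eq:invariant} together with the assertion of the lemma, by
induction on the rank. In rank $0$ the variable $Z_B$ is exactly $J$, unless
the play has already stopped.

Let $B$ have positive rank. By \eqref{eq:invariant} for its parts, all the
$Z_{B_n}$ are almost surely finite, and for each $k$ the sequence
$P_{k,l}\exp(-\sum_{n=k}^l\bar\kappa_{B_n})$ is a non-negative supermartingale
in $l$. Hence almost surely, for all $k$ and $U$ at once, $P_{k,l}$ converges
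to a finite limit $P_{k,\infty}$. By Fatou's lemma,
\begin{equation}
\EE[P_{0,\infty}\mid\FF_B]\leq\exp(\bar\kappa_B-\kappa_B).
\label{eq:fatou}
\end{equation}

Suppose that $B$ reaches its final draw. By (F1),
\[
P_{k,l}=\exp\theta\Big(f(M_{k,l})+b\big(\one_U(s_{B_k})-\one_U(y_{B_l})\big)
+c\sum_{n=k}^l\chi_{B_n}\Big).
\]
Consecutive sets $V_{B_n}$ intersect. So if $U$ splits $C$, then $\chi_{B_n}=1$
for infinitely many $n$. As $P_{k,l}$ is bounded in $l$, it follows that
$f(M_{k,l})\to-\infty$ for every $k$. Therefore the integer $N$ in the
definition of the threshold exists almost surely for every $k$, and the window
$[k,l]$ chosen by the referee satisfies (i) and (ii). By (F2), $M=M_{k,l}$ is
balanced at every set that splits $C$.

It remains to prove \eqref{eq:invariant}. Recall that $m_B=M_{0,l}\oplus M/X$.
If $U$ splits $C$, then $f(m_B)\leq f(M_{0,l})$ by (F1) and (F2), and (i) gives
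$Z_B\leq\kappa_B$.

If $U$ does not split $C$, regard the final draw as made from the side that
contains $C$. This side also contains $y_{B_l}$. Let $q,\xi,J$ refer to this
draw. All non-zero rows of $M$ are in $C$. So by \eqref{eq:exit}, $f(M/X)$
equals $-\rho q$ if $C\subseteq U$, and $q$ otherwise. Moreover
$\chi_B\leq\sum_{n\leq l}\chi_{B_n}+\xi$, because the parts after $B_l$ stay in
$C$. Hence
\[
Z_B\leq P_{0,l}\,J\leq(P_{0,\infty}+\kappa_B)\,J .
\]

In every case the expectation of $Z_B$, given everything before the final draw,
is at most $P_{0,\infty}+\kappa_B$. With \eqref{eq:fatou} this yields
$\EE[Z_B\mid\FF_B]\leq\exp(\bar\kappa_B-\kappa_B)+\kappa_B\leq\exp\bar\kappa_B$.
\end{proof}

\subsection{Values do not drift at limit ordinals}

A convex transformation makes one-step inequalities tolerant of small relative
errors. This device is used, for a different purpose, by Asadi and Chatterjee
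\cite{AC26} and in \cite{ACIT26}. We need the following form of it.

\begin{lemma}
\label{lem:tilt}
Let $v:Q\to\KK$ take the values $0\leq v_0<\cdots<v_d\leq1$. For
$1\leq j\leq d$ put
\[
U_j=\{y: v(y)\geq v_j\},\qquad\gamma_j=\rho^{2j}(v_j-v_{j-1}),
\]
and let $\hat v=v_0+\sum_j\gamma_j\one_{U_j}$. Then
$v\leq\hat v\leq v+\rho^{2|Q|}-1$. Moreover, if $p:Q\to\KK$ is non-negative and
$\sum_yp(y)(v(y)-v(s))\geq0$, then
\begin{equation}
\sum_{j:\,s\notin U_j}\gamma_j\,p(U_j)\ \geq\
\rho^2\sum_{j:\,s\in U_j}\gamma_j\,p(Q\setminus U_j).
\label{eq:tilt}
\end{equation}
\end{lemma}

\begin{proof}
The bounds follow from $v=v_0+\sum_j(v_j-v_{j-1})\one_{U_j}$. Let $v(s)=v_t$.
The hypothesis on $p$ reads
\[
\sum_{j>t}(v_j-v_{j-1})\,p(U_j)\geq\sum_{j\leq t}(v_j-v_{j-1})\,p(Q\setminus U_j).
\]
Passing to the $\gamma_j$ multiplies the terms on the left by at least
$\rho^{2t+2}$, and those on the right by at most $\rho^{2t}$.
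\end{proof}

\begin{lemma}
\label{lem:drift}
Let $v:Q\to\KK$ satisfy $0\leq v\leq1$. Fix an initial state $s_0$, strategies,
and a referee respecting $N_\rho$. Suppose that in every move, made in a state
$s$, the formal distribution \eqref{eq:move} is the leading term of a
distribution $p$ over $\KK$ with $\sum_yp(y)v(y)\geq v(s)$. Then the terminal
state $y_\infty$ of the play satisfies
\[
\EE[\st v(y_\infty)]\geq\st v(s_0)-(\rho^{2|Q|}-1).
\]
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:tilt} and put $h=\st\hat v$. It suffices
to prove that $\EE[h(y_\infty)]\geq h(s_0)$, and we may assume that $h$ is not
constant.

For a non-negative matrix $\Phi:S\times Q\to\KK$, let $I_j(\Phi)$ be the sum of
the entries $\Phi(s,y)$ with $s\notin U_j$ and $y\in U_j$. Let $O_j(\Phi)$ be
the sum of those with $s\in U_j$ and $y\notin U_j$. Consider the cone of
non-negative matrices such that
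\begin{equation}
\sum_j\gamma_j\big(I_j(\Phi)-\rho^2O_j(\Phi)\big)\geq0 .
\label{eq:cone}
\end{equation}
By \eqref{eq:tilt}, the record of a move is the leading term of a matrix in
this cone. By \eqref{eq:lead} and \eqref{eq:record}, the same is then true of
all records and of all the matrices $M$.

We claim that
\begin{equation}
\EE\,\Delta^+\geq\rho^2\,\EE\,\Delta^-,
\label{eq:increment}
\end{equation}
where $\Delta$ is the increment of $h$ in a draw and the expectations are
conditioned on everything before the draw. The claim concerns all moves, and
those final draws for which $h$ is constant on $C$. In the latter case the
increment is measured from this constant.

For a move, \eqref{eq:increment} is obtained by applying $\st$ to
\eqref{eq:tilt}. For a final draw, write $M=\lead\Phi$ with $\Phi$ in the cone,
and let $q$ be the distribution of the final state. If $U_j$ splits $C$, then
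$\lead I_j(\Phi)\leq\rho\lead O_j(\Phi)$ by Lemma~\ref{lem:balance}, and
therefore $I_j(\Phi)\leq\rho^2O_j(\Phi)$. So \eqref{eq:cone} remains true when
these terms are removed. Divide what is left by $X$ and apply $\st$. As the
non-zero rows of $\Phi$ are in $C$, we get
\[
\sum_{j:\,C\cap U_j=\emptyset}(\st\gamma_j)\,q(U_j)\ \geq\
\rho^2\sum_{j:\,C\subseteq U_j}(\st\gamma_j)\,q(Q\setminus U_j).
\]
If $h$ is constant on $C$, then $\st\gamma_j=0$ whenever $U_j$ splits $C$. The
two sums are then $\EE\,\Delta^+$ and $\EE\,\Delta^-$, which proves the claim.

Let $\alpha$ be $(\rho^2-1)/(\rho^2+1)$ times the smallest positive difference
between two values of $h$. Then \eqref{eq:increment} implies
\begin{equation}
\EE\,\Delta\geq\alpha\,\PP(\Delta\neq0).
\label{eq:strict}
\end{equation}

Let us agree that after stopping the play stays in its terminal state, so that
$y_B$ and $V_B$ are always defined. Let $E_B$ be the event that $h$ is not
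constant on $V_B$. We show by induction on the rank that
\begin{equation}
\EE[h(y_B)\mid\FF_B]\geq h(s_B)+\alpha\,\PP(E_B\mid\FF_B).
\label{eq:submart}
\end{equation}
In rank $0$ this is \eqref{eq:strict}. For an episode with parts
$B_0,B_1,\ldots$ the induction hypothesis gives
\[
\EE[h(y_{B_l})\mid\FF_B]\geq h(s_B)+\alpha\sum_{n\leq l}\PP(E_{B_n}\mid\FF_B).
\]
Since $h$ is bounded, the Borel--Cantelli lemma shows that almost surely only
finitely many of the events $E_{B_n}$ occur. Thus $h(y_{B_l})$ is eventually
equal to some $h_\infty$, and by dominated convergence
\[
\EE[h_\infty\mid\FF_B]\geq h(s_B)+\alpha\sum_{n}\PP(E_{B_n}\mid\FF_B).
\]
If the play stops in one of the parts, then $h(y_B)=h_\infty$. Otherwise $h$
equals $h_\infty$ on all of $C$, and \eqref{eq:strict} applies to the final
draw. The event $E_B$ occurs only if some $E_{B_n}$ occurs or the final draw
changes $h$. This proves \eqref{eq:submart}. Applying it to the whole game
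finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Given $\eta>0$, choose $\rho>1$ with $\rho^{2|Q|}-1\leq\eta$, and let the
referee respect $N_\rho$.

If all players follow $\lead x$, then by \eqref{eq:lead} the formal
distribution of a move in $s$ is $\lead\delta(s,x)$. By \eqref{eq:solution},
Lemma~\ref{lem:drift} applies to $v^i$. So player $i$ gets at least
$\st v^i(s_0)-\eta$.

Now let player $i$ use an arbitrary strategy while the others follow $\lead x$.
Each choice of player $i$, in a state $s$, is the leading term of a
distribution $\tilde x^i$ over $\KK$. The formal distribution of the move is
then the leading term of $p=\delta(s,(x^{-i},\tilde x^i))$, and
$\sum_yp(y)v^i(y)\leq v^i(s)$ by \eqref{eq:solution}. Lemma~\ref{lem:drift},
applied to $1-v^i$, shows that player $i$ gets at most $\st v^i(s_0)+\eta$.
This proves (a).

In a zero-sum game the bound on the deviations of one player is a guarantee for
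the other player. This proves (b).
\end{proof}

\section{Stable strategies}
\label{sec:stable}

In this section all games are zero-sum, and $r=r^{\Max}$.

\subsection{What perturbations can do}

Consider a memoryless strategy $\sigma$ of \Max\ with probabilities in $\KK$,
for example one that does not depend on $\eps$. We call it \emph{stable} in a
perturbed game if, from every state, the payoff that it secures against all
strategies of \Min\ differs from the value by an amount tending to $0$ with
$\eps$. Stability for \Min\ is symmetric.

\begin{corollary}
\label{cor:stable}
The strategy $\sigma$ is stable if and only if $\lead\sigma$ is optimal in the
limit game.
\end{corollary}

\begin{proof}
Fixing $\sigma$ gives a perturbed game in which only \Min\ has choices. Let
$u\leq\val$ be its value. By \eqref{eq:lead}, its limit game is the original
limit game with $\lead\sigma$ fixed. By Theorem~\ref{th:main}, $\lead\sigma$
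guarantees $\st u$ and no more. So it is optimal exactly when
$\st u=\st\val$.
\end{proof}

As far as values are concerned, the restriction to semialgebraic perturbations
costs nothing.

\begin{corollary}
\label{cor:closure}
Fix the states, actions and rewards. Let $\delta_1,\delta_2,\ldots$ be any
stopping transition functions that converge to some $\delta_\infty$, and
suppose that their values converge to $z$. Then $z$ is the value of a
transfinite priority game whose transitions $\delta$ satisfy
$\st\delta=\delta_\infty$.
\end{corollary}

\begin{proof}
By \eqref{eq:solution}, the graph of the value as a function of the stopping
transitions is semialgebraic. The point $(\delta_\infty,z)$ lies in its
closure. The curve selection lemma \cite{BCR98} provides a semialgebraic curve
in the graph that tends to this point. This curve is a perturbed game, and
Theorem~\ref{th:main} applies to it.
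\end{proof}

The value of a mean-payoff game is a limit of discounted values \cite{MN81},
and so is the value of a priority mean-payoff game with perfect information
\cite{GZ10}. By a diagonal argument, Corollary~\ref{cor:closure} therefore also
describes the limits of values of these games under arbitrary small changes of
their transition probabilities.

\subsection{Computing stable strategies}

If priorities are written in binary, substituting a small number for $\eps$
produces probabilities with exponentially many digits. Asadi, Chatterjee,
Ibsen-Jensen and Totzke \cite{ACIT26} overcame this problem when the only such
probability is a uniform stopping probability. Their method carries over.

\begin{theorem}
\label{th:algorithm}
Consider zero-sum transfinite priority games with perfect information, rational
weights and rewards, and integer priorities, all written in binary. The value
and a pair of optimal deterministic memoryless strategies can be computed in
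polynomial time.
\end{theorem}

We use the following result, which extends a search procedure of OpenAI. An
integer is \emph{$(J,K)$-sparse} if it is a sum of at most $K$ terms $\pm2^t$
with $0\leq t\leq J$. Given $L:\ZZ^S\to\{-1,1\}^S$, call a pair
$(\zeta,b)\in\{-1,1\}\times\ZZ^S$ \emph{consistent} if $L_s(p)=\zeta$ whenever
$\zeta(b_s-p_s)=\max_{s'}\zeta(b_{s'}-p_{s'})\geq0$.

\begin{lemma}[{\cite[Theorem 2.5]{ACIT26}}]
\label{lem:search}
Given $J$, $K$ and query access to $L$, one can find $p\in\ZZ^S$ such that
$\zeta(b-p)\leq0$ for every consistent pair $(\zeta,b)$ in which all entries of
$b$ are $(J,K)$-sparse. The entries of the queries and of the output are
written as sums of signed powers of two. Their lengths, the number of queries
and the running time are polynomial in $|S|$, $K$ and the bit length of $J$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:algorithm}]
Let $n=|Q|$. Multiply all weights by a common denominator, so that they become
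integers at most $W$. Write $e(s,a,y)$ for the resulting monomials. Normalizing
them gives a perturbed game whose limit is the given game. Let $D$ be a common
denominator of the rewards, and put $E=(nW)^n$.

Fix a pair of deterministic memoryless strategies. By the forest formula for
exit distributions \cite[Chapter 6]{FW84}, the payoff is a weighted mean of
rewards. The mean is taken over the spanning forests rooted in $T$, and each
forest is weighted by the product of its monomials $e$. These products have
positive integer coefficients with sum at most $E$. Hence the limit of the
payoff is a fraction with denominator at most $DE$, and for $\eps\leq1$ the
payoff is within $E\eps$ of this limit. The same two statements hold for the
value, which is a max-min of such payoffs.

Choose real numbers $\eps$ and $\eta$ that are negative powers of two, of
polynomial length, with $E\eps+4\eta<(DE)^{-2}/2$. Let $v$ be the value at this
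$\eps$. It suffices to approximate $v$ within $4\eta$. Continued fractions then
recover the limit, which by Theorem~\ref{th:main} is the value we seek.

For $z\in\RR^S$, extended by $r$ on $T$, let $G_s(z)$ be the maximum over $a$
of $\sum_ye(s,a,y)(z(y)-z(s))$ if \Max\ chooses in $s$, and the minimum
otherwise. Then $G(v)=0$. As in \cite[Lemma 4.1]{ACIT26}, we round the gaps of
a convexified value to get a sparse strict subsolution.

Take $\rho=1+\eta/(4n)$, so that $\rho^{2n}-1\leq\eta$, and apply
Lemma~\ref{lem:tilt} to $v$. Let $\pi_{\max}$ be the largest priority, and let
$g$ be the largest power of two with $n^2Wg<\eta\eps^{\pi_{\max}}$. Keep the
first $O(\log(n/\eta))$ significant binary digits of $\gamma_j$, and discard
those among them that are below $g$. This gives numbers $\gamma_j'$ with
$\rho^{-2}\gamma_j-g\leq\gamma'_j\leq\gamma_j$. Put
\[
\ell=c_0+\sum_j\gamma'_j\one_{U_j},
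\]
where $c_0$ is a multiple of $\eta$ in $[v_0-3\eta,v_0-2\eta]$. Then
$v-4\eta\leq\ell\leq v-\eta$ on $Q$.

Consider an action with $\sum_ye(s,a,y)(v(y)-v(s))\geq0$. This holds for some
action in each state of \Max, and for all actions in the other states. By
\eqref{eq:tilt},
\[
\sum_ye(s,a,y)(\ell(y)-\ell(s))\geq-n^2Wg .
\]
Replacing $\ell$ by $r$ on $T$ increases this sum by at least
$\eta\eps^{\pi_{\max}}$. So, restricting $\ell$ to $S$, we have $G_s(\ell)>0$
for all $s$. Symmetrically there is a vector $u\leq v+4\eta$ with $G_s(u)<0$
for all $s$. The entries of $\ell/g$ and $u/g$ are $(J,K)$-sparse, where $K$
and the bit length of $J$ are polynomial and can be computed without knowing
$v$.

Let $L_s(p)=1$ if $G_s(gp)\geq0$, and $L_s(p)=-1$ otherwise. This can be
evaluated in polynomial time, because sums of signed powers of two can be added,
multiplied and compared in polynomial time. If $\ell-z$ attains a non-negative
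maximum at $s$, then $G_s(z)\geq G_s(\ell)>0$. Hence $(1,\ell/g)$ is
consistent, and so is $(-1,u/g)$. Lemma~\ref{lem:search} returns $p$ with
$\ell\leq gp\leq u$, which is the required approximation.

To find a strategy, go through the states of one player. In each state keep a
single action, chosen so that no value changes. Such an action exists by
Lemma~\ref{lem:bk}, and it can be found by computing values. The resulting
strategy is stable, hence optimal by Corollary~\ref{cor:stable}.
\end{proof}

\section{Examples}
\label{sec:examples}

The terminal states \emph{win} and \emph{lose} have rewards $1$ and $0$.

\paragraph{Blackwell optimal but not stable strategies.}
Gimbert and Zielonka \cite{GZ10} suggested that Blackwell optimality might
protect against perturbations of the transitions. For perturbations that create
new transitions it does not. Let \Max\ choose in a state $s$ between a short
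route to $u$ and a long route through $s'$ to $u'$. The states $u$ and $u'$ are
absorbing with reward $1$, and all other states have reward $0$. Both routes
are optimal for the mean payoff, but only the short one is Blackwell optimal.

Now let $u$ fall into a new state $z$ with probability $\eps$, let $u'$ do so
with probability $\eps^2$, and let $z$ return to $s$ with probability $\eps$.
Every state stops with probability $\eps^3$ and pays its reward. On the short
route the limit game switches between $u$ and $z$ at successive limit ordinals.
Both states record stopping transitions of priority $2$ and weight $1$, and the
draw at $\omega^2$ gives about $1/2$. On the long route $u'$ records a stopping
transition of priority $1$, and the draw at $\omega^2$ gives $1$. Only the long
route is stable.

\paragraph{The length $\omega^n$ is attained.}
Take a Markov chain on the states $1,\ldots,n$. From $i$ it goes to $i+1$ with
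probability $\eps$, where $n+1$ stands for \emph{win}. It goes to \emph{lose}
with probability $w\eps^n$, and otherwise to $1$. Let all windows have
$k\geq1$. By induction, an episode of rank $j$ has $C=\{1,\ldots,j\}$, and each
part in its window contributes $\eps$ to the exit $j+1$ and $w\eps^{n-j+1}$ to
the exit \emph{lose}. Thus the play ends exactly at $\omega^n$, and it is won
with probability $1/(1+w)$. The transition from $1$ to \emph{lose} is passed
over at all lower ranks, and yet it determines the value.

\paragraph{The Big Match.}
There is one non-terminal state. If \Max\ plays \emph{quit}, the play goes to
\emph{win} when \Min\ plays \emph{left} and to \emph{lose} when \Min\ plays
\emph{right}. If \Max\ plays \emph{stay}, the play stops only with probability
$\eps$, and the two outcomes are exchanged. In the limit game let \Max\ always
give $1$ to \emph{stay} and $\eps$ to \emph{quit}. Whatever \Min\ chooses, the
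move records $\eps$ for each terminal state, so the draw at $\omega$ is fair.
This memoryless strategy secures the value $1/2$. In the ordinary mean-payoff
Big Match no strategy of \Max\ does so \cite{BF68}.

\paragraph{Hidden states.}
The assumption that states are observed cannot be dropped, even with one
player. The reason is of the same kind as in Ziliotto's counterexample
\cite{Zil16}. A blind player has two coins, both initially alive. The action
\emph{wait} loses with probability $\eps^3$, and otherwise kills each live coin
independently with probability $1/2$. The action \emph{test} loses if both
coins are alive. If at most one is alive, it loses with probability $\eps^2$,
and if exactly one is alive, it wins with probability $\eps$. In the remaining
cases it revives both coins.

Suppose that the player tests after $k$ waits, and put $t=2^{-k}$. The odds of
winning rather than losing in this round are at most
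\[
\frac{2t(1-t)\eps}{t^2+(1-t^2)\eps^2}\leq\frac{2t\eps}{t^2+\eps^2},
\]
and this bound is asymptotically attained when $t$ is of order $\eps$. The
player can do no better than to repeat the best round. So the value tends to
$1/2$ along $\eps=2^{-j}$, and to $2\sqrt2/(1+\sqrt2)^2<1/2$ along
$\eps=\sqrt2\cdot2^{-j}$. The values do not converge, and there can be no limit
game.

\begin{thebibliography}{99}
\bibitem{Fre73}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with
the Poisson approximation as a by-product. \emph{Ann. Probab.} 1:910--925,
1973.
\end{thebibliography}

\end{document}
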